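# The Minimax Cost of Calibration in Online Adaptation under Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adapting a possibly misspecified classifier to $T$ unlabeled observations under label shift, using $n$ labeled source points and a partition of the feature space into $B$ bins. For a fixed target prior, Jeong et al. [2026] bound the average squared parameter error by $1/(\lambda\sqrt T)+B/(n\lambda^2)$, up to logarithms and a source-batch term. Here $\lambda$ is the smallest eigenvalue of the second-moment matrix of the calibrated predictor. We show that the minimax error at round $t$ is of order $\min\{1,(1/\lambda+B/(n\lambda^2))(1/t+1/n)\}$. Our main result also removes the assumption of a fixed prior. For any fixed number of classes, it determines the minimax error under drift up to logarithms, jointly in $T$, $n$, $B$, $\lambda$ and the drift speed. The rate contains a regime in which the unlabeled stream supplies the missing calibration. In that regime the usual tracking exponent $2/3$ is replaced by $2/5$. One polynomial-time procedure attains the rate without knowing $\lambda$ or the drift.

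## 1 INTRODUCTION

A classifier is often deployed on a population whose class proportions differ from those of its training data. Under label shift, these proportions change while $P(x\mid y)$ stays the same. A diagnostic model, for example, may face a disease whose prevalence rises and falls while its symptoms remain stable. The usual remedy is to estimate the target proportions from unlabeled inputs and then minimize a reweighted source risk.

The proportions are commonly estimated by inverting a confusion matrix [Lipton et al., 2018] or by maximum likelihood [Saerens et al., 2002]. Garg et al. [2020] showed that both methods match distributions in a representation $z$ of $x$. A finer representation improves conditioning, but their likelihood bound charges additively for calibration error. Dussap et al. [2023] obtained squared error of order $1/n+1/T$, divided by an eigenvalue of a feature Gram matrix. For the indicators of $B$ equal-mass bins, the population value of that eigenvalue can be of order $\lambda/B$.

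Online methods were developed by Wu et al. [2021], Bai et al. [2022] and Baby et al. [2023]. The last of these tracks a prior of total variation $V_T$ with average squared error $\tilde O((V_T/T)^{2/3}+1/T)$. Its theorem takes the confusion matrix to be known and well conditioned, so it does not describe the cost of learning a fine calibration map. Wu et al. [2024] use the stream for self-supervised feature updates. Roberts et al. [2022] show that variation in class proportions can identify classes without labels.

The work we improve is that of Jeong et al. [2026], who combine histogram binning, Soft-Bayes and online gradient descent. They assume a fixed prior and $n\gtrsim\max\{B^2,B/\lambda^2\}$. Their Theorem 5.5 and Lemma 5.8 then give, with high probability,

$$
\frac1T\sum_{t=1}^T\mathbb E\|\hat\theta^{(t)}-\theta^*\|^2=\tilde O\Big(\frac1{\lambda\sqrt T}+\frac{B}{n\lambda^2}+\frac1{|\mathcal B|}\Big), \tag{1}
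$$

where $\mathcal B$ is a labeled source batch. They choose $B$ to balance the middle term, and they give no lower bound.

The closest result on the dependence on $B$ comes from hypothesis testing. Gerber et al. [2023] test a fixed mixture proportion of two classes that are known only through samples. Specialized to bins, their upper bound on the squared separation has the same form as our fixed-prior rate, although their lower bound does not match it in the separation. Similar terms occur in regression with many instruments [Bekker, 1994]. We therefore do not claim the form of the two-class, fixed-prior upper bound as new. None of these works determines how calibration interacts with drift.

## 2 CONTRIBUTIONS

Write

$$
\nu=\frac1\lambda+\frac{B}{n\lambda^2}.
$$

- **Minimax rate under drift.** Suppose that the root mean square step of the prior is at most $\Delta$. Up to logarithms and truncation at one, the minimax average squared error for both the prior and the model is
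$$
\nu\Big(\frac1T+\frac1n\Big)+\Big(\frac\Delta\lambda\Big)^{2/3}+\min\Big\{\Big(\frac{B\Delta}{n\lambda^2}\Big)^{2/3},\Big(\frac{B\Delta}{T\lambda^2}\Big)^{2/5}\Big\}.
$$
We prove this for a scale of drift classes that also allows abrupt changes.
- **Calibration from the stream.** The last entry of the minimum does not involve $n$. We attain it by extracting features from bin collisions within the stream. Labels are used only to align these features with the classes. To our knowledge, this regime has not been identified before.
- **The sharp form of (1).** For a fixed prior, the error at round $t$ is of order $\min\{1,\nu(1/t+1/n)\}$, with matching upper and lower bounds. The calibration term of (1) is thus multiplied by $1/t+1/n$. No relation between $n$ and $B$ is required.

## 3 PROBLEM SETUP AND OVERVIEW

### 3.1 DEFINITIONS AND ASSUMPTIONS

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbb S$ for the probability simplex in $\mathbb R^K$, and $\Pi_C$ for Euclidean projection onto $C$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $K,T\ge2$, $n$ is even, and $\ell=\log(2BT)$.

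**Definition 3.1 (Source Data and Bins).** The source distribution $P_{\rm tr}$ on $\mathbb R^d\times[K]$ has known positive class proportions $\pi_{\rm tr}$. Put $q=1/\min_k\pi_{{\rm tr},k}\ge K$. The calibration set $\mathcal D_{\rm cal}$ consists of $n$ independent draws from $P_{\rm tr}$. A binning map $h:\mathbb R^d\to[B]$ is fixed in advance. We write $P_b=P_{\rm tr}(h(x)=b)$ and $f_c(x)=P_{\rm tr}(y=\cdot\mid h(x))$.

**Assumption 3.2 (Label Shift and Drift).** The inputs $x_1^*,\dots,x_T^*$ are independent of each other and of $\mathcal D_{\rm cal}$. The law of $x_t^*$ is $\sum_k\pi_{t,k}P_{\rm tr}(\cdot\mid y=k)$, for deterministic $\pi_t\in\mathbb S$. For some $\Delta\in[0,1]$ and $\alpha\in[1/2,1]$,

$$
\frac1T\sum_{t=1}^{T-u}\|\pi_{t+u}-\pi_t\|^2\le(\Delta u)^{2\alpha}\qquad\text{for all }u\ge1. \tag{2}
$$

The setting of Jeong et al. [2026] is $\Delta=0$. For $\alpha=1$, condition (2) is equivalent to its case $u=1$. For $\alpha=1/2$, it admits every sequence with at most $T\Delta/2$ jumps.

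**Assumption 3.3 (Regularity).** $\mathbb E_{\rm tr}[f_c(x)f_c(x)^\top]\succeq\lambda I$ for some $\lambda>0$.

This forces $B\ge K$ and $\lambda\le1/K$, so $\nu\ge1$.

**Assumption 3.4 (Bin Mass).** There are known numbers $r_b\ge1/(\kappa B)$ such that $r_b/2\le P_b\le2r_b$ for all $b$.

For approximately equal-mass bins, take $r_b=1/B$. More generally, suppose that $\min_bP_b$ is of order $1/B$. By the Chernoff bound, the bin frequencies of $8\log(2B/\delta)/\min_bP_b$ separate unlabeled source points then qualify with probability $1-\delta$. This is at most half the calibration size assumed by Jeong et al. [2026].

**Assumption 3.5 (Model).** The predictor $p_\theta$ is multinomial logistic with baseline class $K$, and $\theta$ ranges over a closed ball $\Theta$ centered at zero. Moreover, $\|x\|\le L_x$, $\mathbb E_{\rm tr}[xx^\top]\succeq\lambda_xI\succ0$, and $\pi_{t,k}\ge\underline\pi>0$.

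Assumption 3.5 is used only for statements about $\theta$. The constants in $\lesssim$ and $\gtrsim$ depend only on $q$ and $\kappa$. In statements about $\theta$, they also depend on $L_x,\lambda_x,\underline\pi$ and the radius of $\Theta$.

### 3.2 PROBLEM FORMULATION

Define

$$
\mathcal L(\theta;\pi)=\mathbb E_{\rm tr}\Big[-\frac{\pi_y}{\pi_{{\rm tr},y}}\log p_\theta(y\mid x)\Big],\qquad\theta_t^*=\arg\min_{\theta\in\Theta}\mathcal L(\theta;\pi_t).
$$

An online procedure computes $\hat\pi^{(t)}$ and $\hat\theta^{(t)}$ from $\mathcal D_{\rm cal}$ and $x_1^*,\dots,x_{t-1}^*$. Its errors are

$$
{\rm Err}_\pi=\frac1T\sum_{t=1}^T\mathbb E\|\hat\pi^{(t)}-\pi_t\|^2,\qquad
{\rm Err}_\theta=\frac1T\sum_{t=1}^T\mathbb E\|\hat\theta^{(t)}-\theta_t^*\|^2,
$$

with expectations over all the data. Put $\beta=2\alpha/(2\alpha+1)$ and $\beta'=2\alpha/(4\alpha+1)$. Our rates are

$$
\mathcal R_t^0=\min\Big\{1,\frac\nu t+\frac\nu n\Big\},\qquad
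\mathcal R=\min\Big\{1,\frac\nu T+\frac\nu n+\mathcal D\Big\},
$$

where

$$
\mathcal D=\Big(\frac\Delta\lambda\Big)^{\beta}+\min\Big\{\Big(\frac{B\Delta}{n\lambda^2}\Big)^{\beta},\Big(\frac{B\Delta}{T\lambda^2}\Big)^{\beta'}\Big\}.
$$

## 4 PROPOSED ALGORITHM

### 4.1 OVERVIEW

An offline step builds a map from each input to a noisy, nearly unbiased proxy for the current prior. Stage 1 denoises these proxies, and Stage 2 takes one gradient step on $\theta$ per round.

### 4.2 CONSTRUCTION OF THE PROXY VIA SAMPLE SPLITTING

Let $\phi(b)=e_b/\sqrt{r_b}\in\mathbb R^B$, $\phi_t=\phi(h(x_t^*))$, and

$$
A=\mathbb E_{\rm tr}\big[\phi(h(x))e_y^\top/\pi_{{\rm tr},y}\big]\in\mathbb R^{B\times K}.
$$

Then $\mathbb E\phi_t=A\pi_t$. Let $\hat A_1,\hat A_2$ be the empirical versions of $A$ on the two halves of $\mathcal D_{\rm cal}$. Set

$$
M=(\hat A_1^\top\hat A_2)^{-1}\hat A_1^\top,\qquad g_t=M\phi_t,
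$$

with $M=0$ if the inverse does not exist. This is the split-sample instrumental variable construction of Angrist and Krueger [1995]. It can also be read as confusion-matrix inversion for a histogram predictor fitted on separate data.

### 4.3 STAGE 1: ONLINE ESTIMATION OF $\pi$

**Averaging rule.** For a fixed prior, use $\hat\pi^{(1)}=\pi_{\rm tr}$ and $\hat\pi^{(t)}=\Pi_{\mathbb S}\big(\frac1{t-1}\sum_{u<t}g_u\big)$.

**Self-calibrating rule.** For each $L\in\{2,4,8,\dots\}\cap[T]$, divide time into $N=\lfloor T/L\rfloor$ consecutive blocks $I_1,\dots,I_N$ of length $L$, followed by a possibly empty remainder $I_{N+1}$. Column $i$ of $Y_1\in\mathbb R^{B\times N}$ is the average of $\phi_t$ over the odd rounds of $I_i$. Define $Y_2$ likewise from the even rounds. The entries of $H=Y_1^\top Y_2$ are weighted counts of bin collisions.

There is one expert for each block length $L$ and starting round $t_0\in[T]$. Before $t_0$ it predicts $\pi_{\rm tr}$. From then on it acts as follows.

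1. With $j=\lfloor(t_0-1)/L\rfloor$, it stores the matrix $V$ of the leading $\min\{j,K\}$ left singular vectors of the submatrix $H_{[j],[j]}$.
2. At round $t$, with $i=\lfloor(t-1)/L\rfloor$, it forms the feature vector $\xi_t=(1,V^\top H_{[j],i})$. If $j=0$, then $\xi_t=1$.
3. It predicts $\Pi_{\mathbb S}(\hat g_t)$, where
$$
\hat g_t=\Big(\sum_{u=t_0}^{t-1}g_u\xi_u^\top\Big)\Sigma_t^{-1}\xi_t,\qquad\Sigma_t=\frac1TI+\sum_{u=t_0}^t\xi_u\xi_u^\top .
$$

Step 3 is the forecaster of Vovk [2001] and Azoury and Warmuth [2001]. It uses only observations made before round $t$.

The expert predictions $p_{t,e}$ are combined by fixed share [Herbster and Warmuth, 1998]. Starting from uniform weights $w_1$, set

$$
\hat\pi^{(t)}=\sum_ew_{t,e}\,p_{t,e},\qquad
\tilde w_{t,e}\propto w_{t,e}\exp(-\eta\|p_{t,e}-g_t\|^2),\qquad
w_{t+1}=\Big(1-\frac1T\Big)\tilde w_t+\frac{w_1}T,
$$

where $1/\eta=1+6\max_b\|M\phi(b)\|+32q\|M\|_F^2$. The running time is polynomial in $T,n,B,K$. The rule uses none of $\lambda,\Delta,\alpha$.

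### 4.4 STAGE 2: ONLINE ADAPTATION OF $\theta$

Let $\hat{\mathcal L}$ be the empirical version of $\mathcal L$ on $\mathcal D_{\rm cal}$, so that no separate batch is needed. We keep the gradient update of Jeong et al. [2026]. From any $\hat\theta^{(1)}\in\Theta$, set

$$
\hat\theta^{(t+1)}=\Pi_\Theta\big(\hat\theta^{(t)}-\gamma\nabla\hat{\mathcal L}(\hat\theta^{(t)};\hat\pi^{(t)})\big),\qquad\gamma=\frac1{qL_x^2}.
$$

## 5 THEORETICAL ANALYSIS

### 5.1 STEP I: ONLINE ESTIMATION OF $\pi$

The first lemma shows that the proxies have variance of order at most $\nu$ and squared bias of order at most $\nu/n$.

**Lemma 5.1 (Quality of the Proxy).** *Under Assumptions 3.3 and 3.4, there is an event $\mathcal G$, determined by $\mathcal D_{\rm cal}$, such that*

$$
\mathbb P(\mathcal G^c)+\mathbb E[\mathbf 1_{\mathcal G}\|I-MA\|^2]\lesssim\frac\nu n,\qquad
\mathbb E[\mathbf 1_{\mathcal G}\|M\|_F^2]\lesssim\nu,\qquad
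\mathbb E[\mathbf 1_{\mathcal G}/\eta]\lesssim\nu\ell .
$$

Under drift, averaging the proxies costs $\nu$ at every restart. The self-calibrating rule can instead use only $O(\ell)$ restarts. Between them, a single linear map of the collision features follows the prior (Lemma A.3).

**Theorem 5.2 (Online Error Bound for Label Estimation).** *Suppose Assumptions 3.2–3.4 hold.*

*(a) If $\Delta=0$, the averaging rule satisfies $\mathbb E\|\hat\pi^{(t)}-\pi_t\|^2\lesssim\mathcal R_t^0$ for every $t$.*

*(b) For all $\Delta$ and $\alpha$, the self-calibrating rule satisfies ${\rm Err}_\pi\lesssim\ell^3\mathcal R$.*

The proof is in Appendix A. There we also show that if (2) is replaced by $\sum_t\|\pi_{t+1}-\pi_t\|\le V_T$, the self-calibrating rule satisfies

$$
{\rm Err}_\pi\lesssim\ell^2\big[(\nu V_T/T)^{2/3}+\nu/T+\nu/n\big]. \tag{3}
$$

It therefore retains the tracking rate of Baby et al. [2023], with an explicit cost for estimated calibration.

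### 5.2 STEP II: ONLINE ADAPTATION OF $\theta$

**Theorem 5.3 (Online Error Bound for Model Adaptation).** *Suppose Assumptions 3.2–3.5 hold.*

*(a) If $\Delta=0$ and Stage 1 uses the averaging rule, then $\mathbb E\|\hat\theta^{(t)}-\theta_t^*\|^2\lesssim\mathcal R_t^0$ for every $t$. In particular,*

$$
{\rm Err}_\theta\lesssim\Big(\frac1\lambda+\frac B{n\lambda^2}\Big)\Big(\frac{\log T}T+\frac1n\Big).
$$

*(b) If Stage 1 uses the self-calibrating rule, then ${\rm Err}_\theta\lesssim\ell^3\mathcal R$ for all $\Delta$ and $\alpha$.*

The proof is in Appendix B.

### 5.3 ANALYSIS OF THE CALIBRATION COST

**Theorem 5.4 (Minimax Lower Bound).** *Let $\pi_{\rm tr}$ be uniform, let $B=Ks$ for an integer $s\ge1$, and let $0<\lambda\le1/(4K)$. For all $n,T,\Delta,\alpha$, there are a binning map and a family of instances satisfying Assumptions 3.2–3.5, with $r_b=1/B$, $L_x=2$, $\lambda_x=1$, $\underline\pi=1/(2K)$ and $\Theta$ of radius $2$, on which every online procedure has*

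$$
\sup{\rm Err}_\pi\gtrsim\mathcal R,\qquad\sup{\rm Err}_\theta\gtrsim\mathcal R .
$$

*For $\Delta=0$, both worst-case errors at round $t$ are $\gtrsim\mathcal R_t^0$, and both worst-case average errors are $\gtrsim T^{-1}\sum_t\mathcal R_t^0$.*

The proof is in Appendix C. The matching bounds have three consequences.

First, for a fixed prior, granularity costs only a constant factor as long as $B\le n\lambda$. This includes the entire range assumed by Jeong et al. [2026]. In that range, the minimax rate has no trade-off between granularity and calibration error.

Second, the error floor is $1/(n\lambda)+B/(n\lambda)^2$. It vanishes exactly when $n\lambda/\sqrt B\to\infty$. Adaptation can therefore succeed even when most bins contain no labeled point.

Third, the self-calibration term can determine the whole rate. Take $\alpha=1$, constant $\lambda$, $B\asymp T\asymp n^{3/2}$ and $\Delta=1/n$. The floor is $n^{-1/2}$, and the bound from locally averaging the proxies is $(\nu\Delta)^{2/3}\asymp n^{-1/3}$. The minimax rate is $n^{-2/5}$ up to logarithms.

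## 6 CONCLUSION

We determined the minimax error of online label shift adaptation with a finite calibration set. The characterization holds up to constants for a fixed prior and up to a factor $\ell^3$ under drift. The bounds are in expectation, and their dependence on $K$ is not optimized. Whether the exponent $2/5$ is attainable under a total variation constraint alone remains open.

# Supplementary Material

## A PROOFS FOR SECTION 5.1

Put $G=A^\top A$ and $D={\rm diag}(\pi_{\rm tr})$. Then

$$
G=D^{-1}\,\mathbb E_{\rm tr}\big[(P_{h(x)}/r_{h(x)})f_cf_c^\top\big]\,D^{-1}.
$$

Jensen's inequality gives $\mathbb E_{\rm tr}[f_cf_c^\top]\preceq D$, and every target bin mass is at most $qP_b$. Hence

$$
\tfrac\lambda2I\preceq G\preceq2qI,\qquad\mathbb E_{\rm tr}[\phi\phi^\top]\preceq2I,\qquad\mathbb E[\phi_t\phi_t^\top]\preceq2qI,\qquad\|\phi(b)\|^2\le\kappa B. \tag{4}
$$

The matrix $Q=AG^{-1/2}$ has orthonormal columns.

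### A.1 PROOF OF LEMMA 5.1

**Step 1: Invertibility.** Let $o\in\{1,2\}$, and let $C$ have $B$ rows and be independent of $\hat A_o$. By (4),

$$
\mathbb E\|C^\top(\hat A_o-A)\|_F^2\le\frac{4q^2}n\,\mathbb E\|C\|_F^2. \tag{5}
$$

Thus $U=\hat A_1G^{-1/2}$ satisfies $\mathbb E\|U\|_F^2\le K+8q^2B/(n\lambda)\lesssim\lambda\nu$. We have $G^{-1/2}\hat A_1^\top\hat A_2G^{-1/2}=I+R$, where

$$
R=G^{-1/2}(\hat A_1-A)^\top Q+U^\top(\hat A_2-A)G^{-1/2}.
$$

Applying (5) with $C=Q$ and $C=U$ gives $\mathbb E\|R\|_F^2\lesssim\nu/n$. Let $\mathcal G=\{\|R\|\le1/2\}$. By Markov's inequality, $\mathbb P(\mathcal G^c)\lesssim\nu/n$.

**Step 2: Variance and bias.** On $\mathcal G$, we have $M=G^{-1/2}(I+R)^{-1}U^\top$ and $I-MA=M(\hat A_2-A)$. Therefore

$$
\|M\|_F^2\le\frac8\lambda\|U\|_F^2,\qquad\|I-MA\|^2\le\frac8\lambda\|U^\top(\hat A_2-A)\|_F^2 .
$$

The right-hand sides have expectations $\lesssim\nu$ and $\lesssim\nu/n$, respectively.

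**Step 3: Range.** Let $n_b$ count the points of the first half in bin $b$, and put $W_b=n_b/(\kappa Br_b)$. On $\mathcal G$,

$$
\|M\phi(b)\|\le\frac4\lambda\cdot\frac{2qn_b}{nr_b}=\frac{8q\kappa B}{n\lambda}W_b .
$$

Since $\kappa Br_b\ge1$ and $e^x-1\le2x$ on $[0,1]$, the binomial moment generating function gives $\mathbb Ee^{W_b}\le e^{2n/(\kappa B)}$. Hence $\mathbb E\max_bW_b\le\log B+2n/(\kappa B)$. It follows that $\mathbb E[\mathbf 1_{\mathcal G}\max_b\|M\phi(b)\|]\lesssim\nu\ell$. Together with Step 2, this bounds $\mathbb E[\mathbf 1_{\mathcal G}/\eta]$. $\square$

### A.2 AN ORACLE INEQUALITY

The following lemma does not use (2).

**Lemma A.1.** *Fix a deterministic partition of $[T]$ into $J$ intervals. Assign to each interval a fixed expert that starts at its first round, and a matrix $\Gamma$ with $\|\Gamma\|_F^2\le KT/\lambda$. The matrix may depend on the stream before that round. Put $c_t=\Gamma\xi_t$ on the interval. Then the self-calibrating rule satisfies*

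$$
{\rm Err}_\pi\lesssim\frac1T\sum_t\mathbb E\|c_t-\pi_t\|^2+\frac{\nu J\ell^2}T+\frac\nu n .
$$

*Proof.* In Steps 1 and 2 we condition on $\mathcal D_{\rm cal}$. Put $m_t=MA\pi_t$, $\varepsilon=\|I-MA\|$ and $\sigma^2=2q\|M\|_F^2$. Given the past, $g_t$ has mean $m_t$ and second moment at most $\sigma^2$. Also $\|m_t-\pi_t\|\le\varepsilon$.

**Step 1: One expert.** On one interval, the Vovk–Azoury–Warmuth inequality reads

$$
\sum_t\big(\|\hat g_t-g_t\|^2-\|\Gamma\xi_t-g_t\|^2\big)\le\frac{\|\Gamma\|_F^2}T+\sum_t\|g_t\|^2\,\xi_t^\top\Sigma_t^{-1}\xi_t. \tag{6}
$$

To verify it, consider one coordinate of $g_t$ and put $b_t=\sum_{u=t_0}^tg_u\xi_u$. The Sherman–Morrison formula gives $\Sigma_{t-1}^{-1}\succeq\Sigma_t^{-1}+\Sigma_t^{-1}\xi_t\xi_t^\top\Sigma_t^{-1}$, so

$$
b_t^\top\Sigma_t^{-1}b_t-b_{t-1}^\top\Sigma_{t-1}^{-1}b_{t-1}\le2g_t\hat g_t-\hat g_t^2+g_t^2\,\xi_t^\top\Sigma_t^{-1}\xi_t .
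$$

Summing proves (6), because the minimum of the ridge objective is $\sum_tg_t^2-b^\top\Sigma^{-1}b$, with $b$ and $\Sigma$ taken at the last round.

By (4), $\|\xi_t\|^2\le1+T\kappa^2B^2$. Since $\xi_t^\top\Sigma_t^{-1}\xi_t\le\log(\det\Sigma_t/\det\Sigma_{t-1})$ and $\xi_t$ has at most $K+1$ coordinates, these quadratic forms sum to $O(\ell)$. They are determined by the past, as are $\hat g_t$ and $c_t$. Taking expectations in (6) therefore gives

$$
\sum_t\mathbb E\|\hat g_t-m_t\|^2\le\sum_t\mathbb E\|c_t-m_t\|^2+K/\lambda+O(\sigma^2\ell).
$$

Let $p_t$ be the prediction of the expert assigned to round $t$. Projection does not increase the distance to $\pi_t$. Summing over the intervals,

$$
\sum_{t=1}^T\mathbb E\|p_t-\pi_t\|^2\lesssim\sum_{t=1}^T\mathbb E\|c_t-\pi_t\|^2+T\varepsilon^2+J(1/\lambda+\sigma^2\ell). \tag{7}
$$

**Step 2: Aggregation.** For $p\in\mathbb S$, let

$$
d_t(p)=\|p-g_t\|^2-\|\pi_t-g_t\|^2=\|p-\pi_t\|^2-2\langle p-\pi_t,m_t-\pi_t\rangle-2\langle p-\pi_t,g_t-m_t\rangle .
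$$

The middle term is at most $\frac14\|p-\pi_t\|^2+4\varepsilon^2$ in absolute value. The last term is centered, and $\eta$ times it lies in $[-1,1]$. Write $\mathbb E_t$ for expectation given the past. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $\eta\sigma^2\le1/16$, we obtain

$$
\mathbb E_te^{-\eta d_t(p)}\le\exp\Big(4\eta\varepsilon^2-\frac\eta2\|p-\pi_t\|^2\Big)\le e^{4\eta\varepsilon^2}\Big(1-\frac\eta4\|p-\pi_t\|^2\Big).
$$

Let $\Phi_t=-\log\sum_ew_{t,e}\exp(-\eta d_t(p_{t,e}))$. By Jensen's inequality,

$$
\mathbb E_t\Phi_t\ge\frac\eta4\|\hat\pi^{(t)}-\pi_t\|^2-4\eta\varepsilon^2 .
$$

Fixed share is exponential weighting of expert sequences under the Markov prior that redraws the expert uniformly with probability $1/T$. There are at most $T^2$ experts, so the assigned sequence has prior mass at least $e^{-1}T^{-3J}$. Thus

$$
\sum_t\Phi_t\le1+3J\log T+\eta\sum_td_t(p_t).
$$

Since $\mathbb E_td_t(p_t)\le2\|p_t-\pi_t\|^2+\varepsilon^2$, we conclude that

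$$
\sum_t\mathbb E\|\hat\pi^{(t)}-\pi_t\|^2\lesssim\sum_t\mathbb E\|p_t-\pi_t\|^2+T\varepsilon^2+J\ell/\eta .
$$

**Step 3: Averaging over $\mathcal D_{\rm cal}$.** Insert (7), integrate over $\mathcal G$, and apply Lemma 5.1. On $\mathcal G^c$, each squared error is at most $2$. $\square$

### A.3 NOISE IN THE COLLISION MATRIX

Fix one of the block lengths $L$, and suppose that $\Delta L\le2$. Let $\bar\pi_i$ be the average of $\pi_t$ over the even rounds of $I_i$. Put $a_i=G^{1/2}\bar\pi_i$ and $X=[a_1,\dots,a_N]$. For $o=1,2$, define $E_o=Y_o-\mathbb EY_o$ and $X_o=Q^\top Y_o$. The columns of $\mathbb EY_o$ lie in the range of $Q$, so

$$
H=X_1^\top X_2+Z,\qquad Z=E_1^\top(I-QQ^\top)E_2 .
$$

Set

$$
\tau=\frac{\ell^2}L\Big(N+\sqrt{NB}+\frac BL\Big).
$$

The scale $N+\sqrt{NB}$ is familiar from spectral methods based on debiased Gram matrices [Cai et al., 2021, Ndaoud, 2022].

**Lemma A.2.** *We have $\mathbb E\|X_o-X\|_F^2\lesssim\tau$ for $o=1,2$, and $\mathbb E\|Z\|^2\lesssim\tau^2$.*

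*Proof.* **Step 1: Noise in the signal space.** By (4), $\mathbb E\|Q^\top E_o\|_F^2\le4qKN/L$. We have $\mathbb EX_2=X$. Pairing each odd round with the next round gives

$$
\|\mathbb EX_1-X\|_F^2\le\frac{4q}L\sum_{t<T}\|\pi_{t+1}-\pi_t\|^2\le\frac{4qT\Delta}L\le\frac{16qN}L .
$$

Here we used $\Delta^{2\alpha}\le\Delta\le2/L$ and $T\le2NL$. This proves the first claim.

**Step 2: A matrix moment bound.** We use Theorem 1 of Tropp [2016]. If $S$ is a sum of independent centered $d_1\times d_2$ matrices $S_t$, then

$$
(\mathbb E\|S\|^2)^{1/2}\le\sqrt{c_dv}+c_d\big(\mathbb E\max_t\|S_t\|^2\big)^{1/2},
$$

where $v=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}$ and $c_d=4(1+2\lceil\log(d_1+d_2)\rceil)$.

The matrix $E_o$ is a sum of independent terms $\frac2L(\phi_t-\mathbb E\phi_t)e_i^\top$, with $L/2$ terms for each block $i$. For a fixed matrix $C$ with $B$ rows and at most $\max\{B,N\}$ columns, (4) therefore gives

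$$
\mathbb E\|C^\top E_o\|^2\lesssim\frac\ell L\big(N\|C\|^2+\|C\|_F^2\big)+\frac{\ell^2B}{L^2}\max_b\|C^\top e_b\|^2. \tag{8}
$$

In particular, $\mathbb E\|E_1\|^2\lesssim\ell(N+B)/L+\ell^2B/L^2$.

Next, place the rows of $E_1$ as the diagonal blocks of a $B\times BN$ matrix. Its norm is the largest row norm of $E_1$. It is a sum of independent centered matrices of norm at most $2\sqrt{\kappa B}/L$, with $v\le4qN/L$. Hence

$$
\mathbb E\max_b\|E_1^\top e_b\|^2\lesssim\ell N/L+\ell^2B/L^2 .
$$

**Step 3: The product.** Condition on $E_1$, which is independent of $E_2$, and apply (8) with $C=E_1$. Since $\|E_1\|_F^2\le N\|E_1\|^2$, Step 2 yields

$$
\mathbb E\|E_1^\top E_2\|^2\lesssim\frac{\ell^4}{L^2}\Big(N^2+NB+\frac{B^2}{L^2}\Big)\le\tau^2 .
$$

By independence and Step 1, $\mathbb E\|E_1^\top QQ^\top E_2\|^2\lesssim(N/L)^2\le\tau^2$ as well. $\square$

### A.4 SELF-CALIBRATION

**Lemma A.3.** *For every $L\in\{2,4,8,\dots\}\cap[T]$ with $\Delta L\le2$, the self-calibrating rule satisfies*

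$$
{\rm Err}_\pi\lesssim(\Delta L)^{2\alpha}+\frac{\ell^3}\lambda\Big(\frac1L+\sqrt{\frac B{TL}}+\frac B{TL}\Big)+\frac{\nu\ell^3}T+\frac\nu n .
$$

*Proof.* We construct a comparator for Lemma A.1.

**Step 1: Restart times.** We use determinant doubling, as in Abbasi-Yadkori et al. [2011]. Let $\Lambda_i=\tau I+\sum_{l\le i}a_la_l^\top$. Divide $[N]$ into consecutive runs, where a run that starts at $j$ continues as long as $\Lambda_i\preceq2\Lambda_j$. The runs are deterministic.

The determinant at least doubles from the start of one run to the start of the next. Since $\|a_i\|^2\le2q$ and $\tau\ge N/L$, there are at most $1+K\log_2(1+2qL)\lesssim\ell$ runs.

**Step 2: The singular vectors retain the past signal.** Fix a run starting at $j$, and let $V$ belong to the expert with block length $L$ and $t_0=jL+1$. If $jL=T$, the run is not needed and we discard it. A prime denotes restriction to the first $j$ columns. Put

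$$
\chi=\tau+\|Z\|+\|X_1-X\|_F^2+\|X_2-X\|_F^2 .
$$

By Lemma A.2, $\mathbb E\chi\lesssim\tau$.

The matrix $X_1'^\top X_2'$ has rank at most $K$. Therefore every singular value of $H_{[j],[j]}$ after the $K$-th is at most $\|Z\|$. For any unit vector $v$ orthogonal to the columns of $V$, this gives $\langle X_1'v,X_2'v\rangle\le2\|Z\|$. Consequently,

$$
\|X_1'v\|^2\le2\langle X_1'v,X_2'v\rangle+\|(X_1'-X_2')v\|^2\le4\chi .
$$

Set $F=X_1'V$ and $W=FF^\top+\tau I$. Then $X_1'X_1'^\top\preceq FF^\top+4\chi I$, and

$$
\Lambda_j\preceq\tau I+2X_1'X_1'^\top+2\|X_1-X\|^2I\preceq2FF^\top+10\chi I\preceq\frac{10\chi}\tau W. \tag{9}
$$

No gap between singular values is needed.

**Step 3: One linear map serves the whole run.** Let $X_{2,i}$ be column $i$ of $X_2$. The feature from block $i$ is

$$
\zeta_i=V^\top H_{[j],i}=F^\top X_{2,i}+V^\top Z_{[j],i}.
$$

Hence

$$
a_i-W^{-1}F\zeta_i=\tau W^{-1}a_i+W^{-1}FF^\top(a_i-X_{2,i})-W^{-1}FV^\top Z_{[j],i}.
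$$

We sum the squared norm of each term over the run.

- By the definition of a run and (9), $\sum_ia_ia_i^\top\preceq2\Lambda_j\preceq20(\chi/\tau)W$. The first term therefore contributes at most $20\chi\tau\,{\rm tr}(W^{-1})\le20K\chi$.
- Since $\|W^{-1}FF^\top\|\le1$, the second contributes at most $\chi$.
- The singular values of $W^{-1}F$ are at most $1/(2\sqrt\tau)$. The third contributes at most $\|W^{-1}F\|_F^2\|Z\|^2\le K\|Z\|^2/(4\tau)$.

With $\Gamma_0=G^{-1/2}W^{-1}F$, Lemma A.2 now gives

$$
\sum_{i\text{ in the run}}\mathbb E\|\bar\pi_i-\Gamma_0\zeta_i\|^2\lesssim\tau/\lambda. \tag{10}
$$

**Step 4: Applying the oracle inequality.** On $I_1$, use $c_t=\bar\pi_1$ through the constant feature. For a run $\{j,\dots,j'\}$, use the expert of Step 2 on $I_{j+1}\cup\dots\cup I_{j'+1}$, with $\Gamma=[0,\Gamma_0]$. This matrix depends on the stream only through the first $j$ blocks, and $\|\Gamma\|_F^2\le K/(2\lambda\tau)\le KT/\lambda$. For $t\in I_{i+1}$, we then have $c_t=\Gamma_0\zeta_i$.

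For $t\in I_{i+1}$, and also for $t\in I_1$ with $i=1$,

$$
\|\pi_t-\bar\pi_i\|^2\le\frac2L\sum_{u\in[T]:\,|u-t|\le2L}\|\pi_t-\pi_u\|^2 .
$$

By (2), these errors sum to $O(T(\Delta L)^{2\alpha})$. Each error in (10) is incurred in at most $L$ rounds, and there are $O(\ell)$ runs. Thus

$$
\sum_t\mathbb E\|c_t-\pi_t\|^2\lesssim T(\Delta L)^{2\alpha}+\ell L\tau/\lambda .
$$

Lemma A.1, with $J\lesssim\ell$ and $N\le T/L$, completes the proof. $\square$

### A.5 PROOF OF THEOREM 5.2

**Part (a).** The case $t=1$ is immediate from $\nu\ge1$. For $t\ge2$, condition on $\mathcal D_{\rm cal}$. The average of the proxies has mean squared error at most $\|I-MA\|^2+2q\|M\|_F^2/(t-1)$. Projection does not increase the error and keeps its square at most $2$. Lemma 5.1 gives the claim.

**Part (b).** For any integer $L\ge1$, cut $[T]$ into intervals of length $L$ and at most one shorter interval. Let $c_t$ be the mean prior on the interval $I$ containing $t$. We have

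$$
\sum_{t\in I}\|\pi_t-c_t\|^2=\frac1{|I|}\sum_{t,u\in I,\ t<u}\|\pi_t-\pi_u\|^2 .
$$

By (2), the full intervals together contribute at most $T(\Delta L)^{2\alpha}$, and so does the short one. Lemma A.1 yields

$$
{\rm Err}_\pi\lesssim(\Delta L)^{2\alpha}+\nu\ell^2\Big(\frac1L+\frac1T\Big)+\frac\nu n. \tag{11}
$$

Taking $L=T$ settles the case $\Delta=0$.

For $\Delta>0$, define

$$
\epsilon_1^2=(\nu\Delta)^\beta,\qquad\epsilon_2^2=\Big(\frac\Delta\lambda\Big)^\beta+\Big(\frac{B\Delta}{T\lambda^2}\Big)^{\beta'}.
$$

Both are at least $\Delta^{2\alpha}$, and their minimum is at most $\mathcal D$. Since ${\rm Err}_\pi\le2$, it suffices to prove ${\rm Err}_\pi\lesssim\ell^3(\epsilon^2+\nu/T+\nu/n)$ for each $\epsilon\in\{\epsilon_1,\epsilon_2\}$ that is at most one.

Let $L$ be the power of two in $(\epsilon^{1/\alpha}/\Delta,\,2\epsilon^{1/\alpha}/\Delta]$. Then $L\ge2$, $\Delta L\le2$ and $(\Delta L)^{2\alpha}\le4\epsilon^2$.

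- For $\epsilon=\epsilon_1$, we have $\epsilon^{2+1/\alpha}=\nu\Delta$. Thus $\nu/L\le\epsilon^2$, and (11) applies.
- For $\epsilon=\epsilon_2$, we have $\epsilon^{2+1/\alpha}\ge\Delta/\lambda$ and $\epsilon^{4+1/\alpha}\ge B\Delta/(T\lambda^2)$. Thus $1/(\lambda L)\le\epsilon^2$ and $B/(\lambda^2TL)\le\epsilon^4$. Apply Lemma A.3 if $L\le T$, and (11) otherwise. $\square$

**Proof of (3).** Start a new interval whenever the prior moves farther than $\epsilon$ from its value at the start of the current interval. Use that starting value as $c_t$. Then $J\le1+V_T/\epsilon$, and Lemma A.1 with $\epsilon^3=\nu V_T/T$ gives (3). If $V_T=0$, one interval suffices. $\square$

## B PROOF FOR SECTION 5.2

**Step 1: Curvature.** We use two standard properties of the logistic model, derived in Appendices C.1 and C.2 of Jeong et al. [2026]. For $\theta\in\Theta$ and $\|x\|\le L_x$,

$$
\|\nabla\log p_\theta(y\mid x)\|\le\sqrt2L_x,\qquad\delta_c^2\,I\otimes xx^\top\preceq-\nabla^2\log p_\theta(y\mid x)\preceq\tfrac12\,I\otimes xx^\top,
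$$

where $\delta_c>0$ is the smallest class probability over these $\theta$ and $x$.

Let $\mathcal H$ be the event that the empirical second-moment matrix of $x$ on $\mathcal D_{\rm cal}$ is at least $\lambda_xI/2$. Chebyshev's inequality in Frobenius norm gives $\mathbb P(\mathcal H^c)\le4L_x^4/(n\lambda_x^2)$.

On $\mathcal H$, the Hessians of both $\mathcal L(\cdot;\pi_t)$ and $\hat{\mathcal L}(\cdot;\pi_t)$ lie between $\mu I$ and $I/\gamma$ on $\Theta$, where $\mu=\underline\pi\delta_c^2\lambda_x/2$. Their projected gradient maps are therefore contractions with factor $1-a$, where $a=\gamma\mu$. Both gradients are $\sqrt2qL_x$-Lipschitz in $\pi$. Since $\theta_t^*$ is the fixed point of the population map, it follows that $\|\theta_{t+1}^*-\theta_t^*\|\lesssim\|\pi_{t+1}-\pi_t\|$.

**Step 2: Error recursion.** Let $e_t=\|\hat\theta^{(t)}-\theta_t^*\|$. On $\mathcal H$, we have $e_{t+1}\le(1-a)e_t+u_t$, where

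$$
u_t=\sqrt2\gamma qL_x\|\hat\pi^{(t)}-\pi_t\|+\gamma\|\nabla\hat{\mathcal L}(\theta_t^*;\pi_t)-\nabla\mathcal L(\theta_t^*;\pi_t)\|+\|\theta_{t+1}^*-\theta_t^*\| .
$$

This inequality holds pathwise, so reusing $\mathcal D_{\rm cal}$ causes no difficulty. The gradient difference is a centered average at a deterministic point, and its second moment is $O(1/n)$.

Convexity gives $e_{t+1}^2\le(1-a)e_t^2+u_t^2/a$. Iterating, and using the boundedness of $\Theta$ on $\mathcal H^c$, we obtain

$$
\mathbb Ee_t^2\lesssim(1-a)^{t-1}+\frac1n+\sum_{v<t}(1-a)^{t-1-v}\Big(\mathbb E\|\hat\pi^{(v)}-\pi_v\|^2+\|\pi_{v+1}-\pi_v\|^2\Big). \tag{12}
$$

**Step 3: Conclusion.** Since $1/v\le(1+t-v)/t$, we have $\sum_{v<t}(1-a)^{t-1-v}/v\lesssim1/t$. Theorem 5.2(a) and the boundedness of $\Theta$ now give part (a). Averaging (12) over $t$ gives

$$
{\rm Err}_\theta\lesssim{\rm Err}_\pi+1/T+1/n+\Delta^{2\alpha}.
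$$

As $\Delta^{2\alpha}\le\min\{1,\mathcal D\}$, Theorem 5.2(b) gives part (b). $\square$

## C PROOFS FOR SECTION 5.3

In this appendix, constants depend only on $K$.

### C.1 THE HARD INSTANCES

We use paired bins with hidden signs, following Paninski [2008]. Put $\rho=\sqrt{K\lambda}\le1/2$. Each class $k\ge3$ is uniform on its own $s$ bins. Classes 1 and 2 are coded by $v=\pm1$ and share the bins $(j,u)\in[s]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^s$ and $|a|,|\mu_t|\le1/2$, set

$$
P(j,u\mid v)=\frac{1+\rho(v-a)\sigma_ju}{2s},\qquad\pi_t=\frac1K(1+\mu_t,1-\mu_t,1,\dots,1).
$$

The input $x$ is a one-to-one function of the bin, specified in Step 4 of Section C.3.

The source mass of bin $(j,u)$ is $(1-\rho a\sigma_ju)/B$. Every other bin has mass $1/B$, so Assumption 3.4 holds.

Conditionally on the paired bins, the variable

$$
\mathbb E_{\rm tr}[v\mid j,u]=\frac{\rho\sigma_ju}{1-\rho a\sigma_ju}
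$$

has mean zero and second moment $\rho^2/(1-\rho^2a^2)$. The eigenvalues of $\mathbb E_{\rm tr}[f_cf_c^\top]$ are therefore $1/K$ and $\lambda/(1-\rho^2a^2)$. Thus Assumption 3.3 holds.

Every observation falls in pair $j$ with probability $2/B$. Given this event, its sign $u$ has mean $\rho\sigma_j$ times a *coefficient*. The coefficient is $v-a$ for a labeled point and $\mu_t-a$ for the input at round $t$. The law outside the pairs does not depend on the parameters.

### C.2 A TESTING BOUND

**Lemma C.1.** *Let $\sigma$ be uniform and unobserved. Under $P_\pm$, let the observations be independent given $\sigma$, and let observation $i$ have coefficient $c_i\pm c_i'$, where $|c_i|,|c_i'|\le1$. Then*

$$
{\rm TV}(P_+,P_-)^2\le32\lambda\|c'\|^2\min\Big\{1,\frac{16K\lambda\|c\|^2}B\Big\}.
$$

*Proof.* Generate each observation by tossing a fair coin. On heads use the coefficient $2c_i$, and on tails use $\pm2c_i'$. This is valid because $2\rho\le1$. By convexity of total variation, it suffices to prove the bound for fixed coins.

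Condition further on the pair, if any, in which each observation falls. Different pairs are then independent. Fix a pair $j$. Let $S_j$ be the sum of $4\rho^2c_i^2$ over its heads observations, and $S_j'$ the sum of $4\rho^2c_i'^2$ over its tails observations.

Given $\sigma_j=\pm1$, write the law of the signs of its heads observations as $\bar p(1\pm f)$, where $\bar p$ is the average of the two laws. Under $P_+$, write the corresponding law for its tails observations as $\bar p'(1\pm f')$. Averaging over $\sigma_j$, the law of the pair under $P_\pm$ is $\bar p\,\bar p'(1\pm ff')$. The Hellinger affinity of these two laws is

$$
\mathbb E_{\bar p\bar p'}\sqrt{1-f^2f'^2}\ge1-\mathbb E_{\bar p}f^2\;\mathbb E_{\bar p'}f'^2 .
$$

The affinity of $\bar p(1+f)$ and $\bar p(1-f)$ factorizes over the heads observations, so

$$
1-\tfrac12\mathbb E_{\bar p}f^2\ge\mathbb E_{\bar p}\sqrt{1-f^2}=\prod_i\sqrt{1-4\rho^2c_i^2}\ge1-S_j .
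$$

Hence $\mathbb E_{\bar p}f^2\le\min\{1,2S_j\}$, and likewise $\mathbb E_{\bar p'}f'^2\le2S_j'$.

Now average over the pairs in which the observations fall. For fixed coins, $S_j$ and $S_j'$ are independent, with $\mathbb ES_j\le8\rho^2\|c\|^2/B$ and $\mathbb ES_j'\le8\rho^2\|c'\|^2/B$. One minus the total affinity is therefore at most

$$
s\cdot\frac{16\rho^2\|c'\|^2}B\min\Big\{1,\frac{16\rho^2\|c\|^2}B\Big\}.
$$

The squared total variation is at most twice this quantity. Substitute $\rho^2=K\lambda$ and $B=Ks$. $\square$

To apply the lemma, draw a uniform sign $v_i$ for each labeled point, to serve as its label if it falls in a pair. We condition on these signs. The resulting bounds do not depend on them.

### C.3 PROOF OF THEOREM 5.4

We use the two-point inequality: for any estimator $\hat w$ and vectors $w_\pm$,

$$
\mathbb E_+\|\hat w-w_+\|^2+\mathbb E_-\|\hat w-w_-\|^2\ge\tfrac12\|w_+-w_-\|^2\big(1-{\rm TV}(P_+,P_-)\big). \tag{13}
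$$

We also use $\lambda\min\{1,n\lambda/B\}\le2/\nu$. Below, $c_0\le1/16$ is a sufficiently small constant, and all risks are averaged over $\sigma$.

**Step 1: The floor.** Compare the instances with $a=\mu_t=\epsilon$ for all $t$ and with $a=\mu_t=-\epsilon$ for all $t$. The stream has coefficient zero in both. The labeled coefficients are $v_i\mp\epsilon$, so $\|c\|^2=n$ and $\|c'\|^2=n\epsilon^2$. Lemma C.1 gives ${\rm TV}^2\lesssim n\epsilon^2/\nu$.

Take $\epsilon^2=c_0\min\{1,\nu/n\}$. By (13), the risk averaged over the two instances is $\gtrsim\min\{1,\nu/n\}$ at every round.

**Step 2: Early rounds.** Let $a=0$ and $t\le\min\{n,T\}$. Compare the constant sequences $\mu\pm\epsilon$, where $|\mu|\le1/4$ and $\epsilon^2=c_0\min\{1,\nu/t\}$. For the data available at round $t$, we have $\|c\|^2\le2n$ and $\|c'\|^2\le t\epsilon^2$. Thus ${\rm TV}^2\lesssim c_0$.

Integrate (13) over $\mu\in[-1/4,1/4]$. Under the uniform distribution on constant sequences in $[-1/2,1/2]$, the risk at round $t$ is then $\gtrsim\min\{1,\nu/t\}$. This distribution does not depend on $t$, so the bounds can be summed.

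For $t>n$, Step 1 already covers $\nu/t$. Steps 1 and 2 therefore prove all the claims about $\pi$ for $\Delta=0$. They also give $\sup{\rm Err}_\pi\gtrsim\mathcal R_T^0$ for every $\Delta$.

**Step 3: Drift.** Let $\Delta>0$ and $a=0$, and put

$$
\epsilon^2=c_0\min\{1,\mathcal D\},\qquad L=\max\big\{2,\lceil(2\epsilon)^{1/\alpha}/\Delta\rceil\big\}\le2+4\epsilon^{1/\alpha}/\Delta .
$$

It remains to show that $\sup{\rm Err}_\pi\gtrsim\epsilon^2$.

Suppose first that $L>T$. Then $\Delta<4\epsilon^{1/\alpha}/T$. Since $\mathcal D\le2(\nu\Delta)^\beta$, we also have $\epsilon^{2+1/\alpha}\le\nu\Delta$. Hence $\epsilon^2\le4\nu/T$, and the preceding steps suffice.

Now let $L\le T$. Draw independent uniform signs $\omega_i$ for the $\lfloor T/L\rfloor$ full blocks, and set

$$
\mu_{(i-1)L+l}=\omega_i\,\epsilon\,\frac{2\min\{l,L-l\}}L,\qquad l\in[L].
$$

Set $\mu_t=0$ in the remaining rounds. Then

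$$
\|\pi_{t+u}-\pi_t\|\le2\epsilon\min\{1,u/L\}\le2\epsilon(u/L)^\alpha\le(\Delta u)^\alpha,
$$

so (2) holds. The mean of $|\mu_t|$ over a block is at least $4\epsilon/9$. Flipping $\omega_i$ therefore changes the prior sequence on block $i$ by a squared distance $\gtrsim L\epsilon^2$.

With the other signs fixed, this flip has $\|c\|^2\le n+T\epsilon^2$ and $\|c'\|^2\le L\epsilon^2$, even if the whole stream is observed. By Lemma C.1,

$$
{\rm TV}^2\lesssim c_0+\min\Big\{\frac\lambda\Delta\epsilon^{2+1/\alpha},\ \frac{n\lambda^2}{B\Delta}\epsilon^{2+1/\alpha}+\frac{T\lambda^2}{B\Delta}\epsilon^{4+1/\alpha}\Big\}.
$$

The quantity $\epsilon^2$ is at most $2c_0$ times the larger summand of $\mathcal D$. If the first summand is larger, the first entry of this minimum is at most $2c_0$. Otherwise the second entry is at most $4c_0$. Hence ${\rm TV}\le1/2$ for small $c_0$.

Applying (13) to each block and summing gives $\sup{\rm Err}_\pi\gtrsim\lfloor T/L\rfloor L\epsilon^2/T\gtrsim\epsilon^2$.

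**Step 4: Transfer to $\theta$.** Take $d=1$, and encode bin $b\in[B]$ as $x=1+\iota b/B$ for some $\iota\in(0,1]$. Assumption 3.5 holds with the stated constants. The information in the data does not depend on $\iota$.

The parameter $(\log(\pi_{t,k}/\pi_{t,K}))_{k<K}$ lies in $\Theta$ and gives $p_\theta(\cdot\mid1)=\pi_t$. Replacing $x$ by $1$ changes the loss by at most $3\iota$, uniformly on $\Theta$. The optimality of $\theta_t^*$ therefore implies ${\rm KL}(\pi_t\,\|\,p_{\theta_t^*}(\cdot\mid1))\le6\iota$. By Pinsker's inequality, $\|p_{\theta_t^*}(\cdot\mid1)-\pi_t\|^2\le12\iota$.

The softmax map is $1$-Lipschitz, so

$$
\|\hat\theta^{(t)}-\theta_t^*\|^2\ge\tfrac12\|p_{\hat\theta^{(t)}}(\cdot\mid1)-\pi_t\|^2-12\iota .
$$

Steps 1–3 apply to the estimator $p_{\hat\theta^{(t)}}(\cdot\mid1)$, and all their rates are at least $1/n$. Taking $\iota$ to be a sufficiently small constant multiple of $1/n$ transfers each lower bound to $\theta$. $\square$
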